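\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}

\title{Minimal heat release by an exclusion process under many-body control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the least heat released by a one-dimensional exclusion process driven in finite time between two distinct density profiles. The symmetric part of the jump rates is a fixed constant, while the forces may depend arbitrarily on time and on the whole configuration. On a ring of $N$ sites, and for time horizons at least of order $N$, the rescaled minimal entropy production converges to an explicit transport cost. Its mobility is $\sin(\pi\rho)/\pi$, which exceeds the local-equilibrium value $\rho(1-\rho)$. Wherever a current flows, every asymptotically optimal protocol arranges the particles according to the discrete sine process, and forces of bounded range cannot attain the minimum. For horizons proportional to $N$ and smooth profiles with values in $(0,1)$, the minimum is approached by a fixed logarithmic pair repulsion together with an explicit external field.
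\end{abstract}

\section{Introduction}

A transition completed in finite time releases more heat than the second law requires. For a colloidal particle the smallest possible excess is known. The optimization problem raised in \cite{ScSe} reduces to optimal mass transport, and its solution is a sharp finite-time form of the second law \cite{AMM,AGMMM}.

Muratore-Ginanneschi, Mej\'ia-Monasterio and Peliti \cite{MMP} carried the question over to Markov jump processes. They observed that it becomes non-trivial once the symmetric part of the rates, which they call the \emph{reduced traffic}, is held fixed. They also noticed that the square root of the probability then behaves like a quantum amplitude: it evolves under an antisymmetric ``Hamiltonian'', and the entropy production is a quadratic form in it. They treated systems with two and three states. Later work on the same model showed that optimal forces are in general non-conservative \cite{ReSe}, and compared them with conservative ones \cite{MeDe,DeMe}. If one constrains instead the total activity or mobility, the minimum is expressed by an $L^1$ transport distance on the state space \cite{De,VuSa}.

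For a system with many particles a new question arises. The controller may create correlations, and these may lower the dissipation. Macroscopic fluctuation theory \cite{MFT} does not account for this possibility, because it treats slowly varying fields under which the gas stays in local equilibrium. For the exclusion process, local equilibrium gives the mobility $\rho(1-\rho)$. The same coefficient appears when the uncontrolled process is analyzed through its transport structure \cite{FaSi}. On the other hand, Rolandi, Abiuso and Perarnau-Llobet \cite{RAP} found large collective gains under slow driving, in a model with a single relaxation time for all observables. They asked what survives far from equilibrium and for more realistic dynamics.

Here we solve the many-body problem exactly for the exclusion process on a ring, in the limit of a large system. We impose no restriction on the forces, and we cover ballistic time horizons as well as all longer ones. We obtain the minimal entropy production (Theorem~\ref{th:value}) and the microscopic state that any optimal protocol must produce (Theorem~\ref{th:sine}). For ballistic horizons and smooth profiles we show that two-body forces suffice (Theorem~\ref{th:pair}).

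The solution rests on taking the amplitude of \cite{MMP} literally. By the Jordan--Wigner transformation \cite{LSM} it is a wave function of fermions. The capacity of the gas to carry a current is then a hopping energy, which the Pauli principle bounds. Conversely, the antisymmetric Hamiltonian can be chosen to be that of free fermions, and its semiclassical limit \cite{GMMP} transports a Fermi sea which saturates the bound.

The pair interaction that turns out to be optimal is known from another problem. It governs the exclusion process conditioned on a very large current or activity \cite{Sp,PSS}, where the factor $\sin\pi\rho$ also appears. Its hydrodynamics in the absence of a field, with the non-local current that we meet in \S~\ref{sec:pair}, was described by Zahra, Dubail and Sch\"utz \cite{ZDS1,ZDS2}. Our treatment of the driven process borrows a partial-fraction identity familiar from transition measures and loop equations \cite{Ke,GoHu}. It also uses a maximum principle of the kind known for the Dyson equation \cite{BDLL}. To our knowledge, neither the minimal dissipation nor the optimality of this interaction has been obtained before.

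The paper proceeds as follows. In \S~\ref{sec:model} we define the controlled process, and in \S~\ref{sec:results} we state the results. We prove the lower bound in \S~\ref{sec:lower} and the matching upper bound in \S~\ref{sec:upper}. In \S~\ref{sec:local} we identify the local state of optimal protocols, and in \S~\ref{sec:pair} we analyze the pair potential. Examples are given in \S~\ref{sec:examples}. Two auxiliary lemmas are proved in the appendices.

\section{Exclusion as a controlled Markov jump process}
\label{sec:model}

The state space $\mathbb{S}$ consists of the configurations $\eta\in\{0,1\}^{\mathbb{Z}_N}$ with $n$ particles, where $N\ge3$ and $0<n<N$. Let $B_x$ be the set of configurations with $\eta_x=1$ and $\eta_{x+1}=0$. For $\eta\in B_x$, let $\eta^x$ be obtained by moving the particle from $x$ to $x+1$. These moves and their inverses are the only transitions. We fix their reduced traffic to one, so that the rates are
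\begin{equation}\label{rates}
\mathsf{K}_t(\eta^x|\eta)=e^{\A_x(\eta,t)/2},\qquad
\mathsf{K}_t(\eta|\eta^x)=e^{-\A_x(\eta,t)/2}.
\end{equation}
The \emph{force} $\A_x(\eta,t)$ is the heat released in the jump $\eta\to\eta^x$, in units of the temperature $\beta^{-1}$. It is the control.

Let $m_t$ be the law of the process and $\phi_t=\sqrt{m_t}$ its amplitude. The net probability flux from $\eta$ to $\eta^x$ is
\begin{equation}\label{flux}
J_x(\eta)=2\,\phi(\eta)\,\phi(\eta^x)\sinh\frac{\F_x(\eta)}{2},\qquad
\F_x(\eta)=\A_x(\eta)-\ln\frac{m(\eta^x)}{m(\eta)},
\end{equation}
where $\F$ is the driving function of \cite{MMP}. The Master equation states that for every $f\colon\mathbb{S}\to\mathbb{R}$
\begin{equation}\label{master}
\frac{d}{dt}\sum_\eta f(\eta)\,m_t(\eta)=\sum_x\sum_{\eta\in B_x}J_x(\eta,t)\,[f(\eta^x)-f(\eta)].
\end{equation}

\section{Heat release as a cost functional}
\label{sec:results}

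\subsection{The microscopic problem}

The mean heat released over a horizon $[0,T]$ satisfies
\begin{equation}\label{heat}
\beta\mathcal{Q}=\int_0^T\!dt\sum_x\sum_{\eta\in B_x} J_x\A_x=\cS-[S(m_T)-S(m_0)].
\end{equation}
Here $S$ is the Gibbs--Shannon entropy and $\cS=\int dt\sum J\F$ is the entropy production. For assigned end states, heat is therefore minimized together with $\cS$. Eliminating $\F$ by (\ref{flux}) gives
\begin{equation}\label{ep}
\cS=\int_0^T\!dt\sum_x\sigma_x,\qquad
\sigma_x=\sum_{\eta\in B_x}\Theta\big(\phi(\eta)\phi(\eta^x),J_x(\eta)\big),\qquad
\Theta(k,j)=2j\arsinh\frac{j}{2k}.
\end{equation}
We set $\Theta(0,0)=0$ and $\Theta(0,j)=\infty$ for $j\neq0$. The function $\Theta(1,\cdot)$ is superlinear and has a positive second derivative. Hence $\Theta$ is convex, lower semicontinuous and homogeneous of degree one, and in particular subadditive. It is strictly decreasing in $k$ when $j\ne0$, and $\Theta(k,j)\le j^2/k$.

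A \emph{protocol} is an absolutely continuous path $m_t$ together with an integrable flux $J$ satisfying (\ref{master}). We write $\cS_\star(m_o,m_f;T)$ for the infimum of (\ref{ep}) over protocols from $m_o$ to $m_f$. Every choice of time-integrable rates (\ref{rates}) defines a protocol, and every protocol with $m_t>0$ arises in this way. If $m_o$ and $m_f$ are positive, positive protocols give the same infimum. Indeed, by convexity we may admix a small multiple of the linear interpolation between the end states.

\subsection{The macroscopic problem}

Let $\T=\mathbb{R}/\mathbb{Z}$. A sequence of laws has \emph{profile} $\rho\colon\T\to[0,1]$ if $N^{-1}\sum_x\eta_x\delta_{x/N}$ converges weakly, in probability, to $\rho(u)\,du$. Throughout, $\rho_o$ and $\rho_f$ are measurable profiles with the same mean $\bar\rho\in(0,1)$, and
\begin{equation}\label{scaling}
n/N\to\bar\rho,\qquad \kappa_N:=N/T_N\to\kappa\in[0,\infty).
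\end{equation}
Ballistic horizons correspond to $\kappa>0$. The case $\kappa=0$ includes the diffusive horizons $T_N\sim N^2$. We put
\begin{equation}
\chi(\rho)=\frac{\sin\pi\rho}{\pi},\qquad
\Theta_\kappa(k,j)=\frac{\Theta(k,\kappa j)}{\kappa^2}=\frac{2j}{\kappa}\arsinh\frac{\kappa j}{2k},\qquad
\Theta_0(k,j)=\frac{j^2}{k}.
\end{equation}
Note that $\Theta_\kappa$ is continuous and non-increasing in $\kappa$.

A \emph{path} is a pair $(\rho,j)$ of functions of $(s,u)\in Q=[0,1]\times\T$, with $0\le\rho\le1$ and $j\in L^1$, that solves $\partial_s\rho+\partial_uj=0$ weakly. It is \emph{regular} if it is $C^\infty$ on $Q$ and $0<\rho<1$. Define
\begin{equation}\label{macro}
\cI_\kappa(\rho,j)=\int_Q\Theta_\kappa(\chi(\rho),j)\,ds\,du,\qquad
\cA_\kappa=\inf\{\cI_\kappa(\rho,j):\ \rho(0)=\rho_o,\ \rho(1)=\rho_f\}.
\end{equation}

\begin{lemma}\label{le:macro}
The value $\cA_\kappa$ is finite and is attained by a unique path $(\rho_\star,j_\star)$. There are regular paths with $\limsup\cI_\kappa\le\cA_\kappa$ whose end profiles have mean $\bar\rho$ and tend to $\rho_o,\rho_f$ in $L^1$. If $\rho_o,\rho_f$ are smooth with values in $(0,1)$, these paths can be chosen with exactly these end profiles.
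\end{lemma}

The proof is in appendix~\ref{ap:macro}.

\subsection{Main results}

\begin{theorem}[Minimal dissipation]\label{th:value}
Assume (\ref{scaling}), and let $m_o^N,m_f^N$ be any laws on $\mathbb{S}$ with profiles $\rho_o,\rho_f$. Then
\begin{equation}
\lim_{N\to\infty}\frac{T_N}{N^3}\,\cS_\star(m_o^N,m_f^N;T_N)=\cA_\kappa .
\end{equation}
\end{theorem}

The \emph{discrete sine process} of density $\rho$ is the law on $\{0,1\}^{\mathbb{Z}}$ given, for distinct sites, by
\begin{equation}\label{sine}
\mathrm{P}(\eta_{x_1}=\dots=\eta_{x_r}=1)=\det\big[\Gamma_\rho(x_a-x_b)\big]_{a,b\le r},\qquad
\Gamma_\rho(x)=\frac{\sin\pi\rho x}{\pi x},\quad \Gamma_\rho(0)=\rho.
\end{equation}
We say that forces have \emph{range} $R$ if $\A_x(\eta,t)$ depends on $\eta$ only through the sites within distance $R$ of $x$. Their size and their dependence on $x$, $t$ and $N$ are left free.

\begin{theorem}[Optimal states]\label{th:sine}
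Assume (\ref{scaling}) and $\rho_o\ne\rho_f$. Consider protocols on $[0,T_N]$, with entropy production $\cS_N$, whose end states have profiles $\rho_o,\rho_f$.
\begin{itemize}
\item[(i)] Suppose that $T_NN^{-3}\cS_N\to\cA_\kappa$. Then the law at time $sT_N$ of the configuration in any fixed window around the site $\lfloor Nu\rfloor$ converges to the discrete sine process of density $\rho_\star(s,u)$. The convergence holds in Lebesgue measure on the set $\{(s,u):j_\star(s,u)\neq0\}$.
\item[(ii)] If the protocols are generated by forces of a range independent of $N$, then $\liminf T_NN^{-3}\cS_N>\cA_\kappa$.
\end{itemize}
\end{theorem}

Long range is thus necessary. Many-body forces, at least on ballistic horizons, are not. Let
\begin{equation}
\Delta(\eta)=\prod_{x<y}\Big|\sin\frac{\pi(x-y)}{N}\Big|^{\eta_x\eta_y},\qquad
\cH\rho(u)=\pi\,\mathrm{p.v.}\!\int_\T\cot\pi(u-u')\,\rho(u')\,du'.
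\end{equation}

\begin{theorem}[Optimal interaction]\label{th:pair}
Assume (\ref{scaling}) with $\kappa>0$, and let $(\rho,j)$ be a regular path. Start the process from any laws with profile $\rho(0)$ and apply the forces
\begin{equation}\label{pair}
\A_x(\eta,t)=2\ln\frac{\Delta(\eta^x)}{\Delta(\eta)}+b\Big(\frac{t}{T_N},\frac xN\Big),\qquad
b=2\arsinh\frac{\kappa j}{2\chi(\rho)}-2\,\cH\rho .
\end{equation}
Then for every $s\in[0,1]$ the law at time $sT_N$ has profile $\rho(s)$, and $T_NN^{-3}\cS_N\to\cI_\kappa(\rho,j)$.
\end{theorem}

The first term in (\ref{pair}) derives from the pair potential $-2\beta^{-1}\ln|\sin(\pi(x-y)/N)|$, which depends neither on time nor on the transition. Suppose $\rho_o,\rho_f$ are smooth with values in $(0,1)$. By Lemma~\ref{le:macro}, this potential and an external field then join the two profiles at a limiting cost arbitrarily close to $\cA_\kappa$.

\section{A Pauli bound on the traffic}
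\label{sec:lower}

Consider any sequence of protocols. For $(s,u)\in Q$ put $t=sT_N$ and $x=\lfloor Nu\rfloor$, and define
\begin{equation}
\rho^N=\sum_\eta\eta_x\,m_t(\eta),\qquad
j^N=\frac1{\kappa_N}\sum_{\eta\in B_x}J_x(\eta,t),\qquad
k^N=\sum_{\eta\in B_x}\phi_t(\eta)\phi_t(\eta^x).
\end{equation}
We call $k^N\in[0,\frac12]$ the traffic of the bond. By subadditivity,
\begin{equation}\label{jensen}
\frac{T_N}{N^3}\,\cS_N=\int_Q\frac{\sigma_x}{\kappa_N^2}\ \ge\ \int_Q\Theta_{\kappa_N}(k^N,j^N).
\end{equation}
It remains to find out how large the traffic can be at a given density.

\subsection{The amplitude as a fermionic state}

Regard $\phi_t$ as a unit vector of $(\mathbb{C}^2)^{\otimes N}$. Take its reduced density matrix on the sites within distance $\lfloor (N-1)/2\rfloor$ of $x$, translate $x$ to the origin, and declare the remaining sites of $\mathbb{Z}$ empty. This defines a state $\omega^N_{s,u}$ of the infinite chain. Since $n$ is fixed, the state is gauge invariant: each of its local density matrices commutes with the local particle number. Gauge-invariant states form a compact metrizable set under local convergence.

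The Jordan--Wigner transformation identifies the number-conserving operators on any interval with the number-conserving polynomials in fermion operators $c_y,c_y^*$ on that interval. Gauge-invariant states are thereby identified with gauge-invariant fermionic states, and
\begin{equation}
\rho^N=\omega^N(c_0^*c_0),\qquad k^N=\omega^N(c_1^*c_0).
\end{equation}

The \emph{Fermi sea} $\omega_\rho$ is the gauge-invariant quasi-free state with $\omega_\rho(c_x^*c_y)=\Gamma_\rho(x-y)$. We use the following standard properties; see \cite[\S~5.2]{BrRo} for quasi-free states. By Wick's rule the occupation numbers have the law (\ref{sine}). The density matrix on a finite interval has the eigenvalues $\prod_i\lambda_i^{e_i}(1-\lambda_i)^{1-e_i}$ with $e_i\in\{0,1\}$, where the $\lambda_i$ are the eigenvalues of the matrix $\Gamma_\rho(x-y)$ on that interval. The symbol of this matrix is the indicator of $|p|<\pi\rho$, and a non-zero trigonometric polynomial cannot vanish on an arc. Hence $0<\lambda_i<1$, and
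\begin{equation}\label{faithful}
\text{for $0<\rho<1$ every local density matrix of $\omega_\rho$ is positive definite.}
\end{equation}

\begin{lemma}\label{le:pauli}
If $\rho^N\rightharpoonup\rho$ and $k^N\rightharpoonup k$ weakly on $Q$, then $k\le\chi(\rho)$ almost everywhere. On the set where $k=\chi(\rho)$, the states $\omega^N_{s,u}$ converge in measure to $\omega_{\rho(s,u)}$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\omega^N$ generates a Young measure $Y_{s,u}$, and let $\bar\omega_{s,u}$ be its barycenter. A lattice translation of a local observable amounts to a shift of $u$ by $1/N$, which does not affect weak limits. Hence $\bar\omega_{s,u}$ is translation invariant for almost every $(s,u)$.

By the anticommutation relations, the Toeplitz matrix $\bar\omega(c_x^*c_y)$ lies between $0$ and the identity. It therefore has a symbol $f$ with $0\le f\le1$, and
\[
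\rho=\int_{-\pi}^{\pi}f(p)\,\frac{dp}{2\pi},\qquad k=\int_{-\pi}^\pi f(p)\cos p\,\frac{dp}{2\pi}.
\]
It follows that
\[
\chi(\rho)-k=\int_{-\pi}^{\pi}(\cos p-\cos\pi\rho)\,\big(1_{|p|<\pi\rho}-f(p)\big)\frac{dp}{2\pi}\ \ge0,
\]
with equality only if $f=1_{|p|<\pi\rho}$.

Suppose equality holds. Choose orthonormal bases of the one-particle modes with momenta inside and outside $(-\pi\rho,\pi\rho)$. Let $d_i$ be the creation operators of the former and the annihilation operators of the latter. Then $\bar\omega(d_i^*d_i)=0$ for all $i$. By positivity, the same holds for $Y_{s,u}$-almost every state $\omega$. By the Cauchy--Schwarz inequality, such a state vanishes on every non-constant normally ordered monomial in the $d_i,d_i^*$. These conditions determine the state, and $\omega_\rho$ satisfies them. So $Y_{s,u}$ is the point mass at $\omega_{\rho(s,u)}$, which gives convergence in measure. The limit does not depend on the subsequence.
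\end{proof}

\subsection{The lower bound}

Suppose that the end states have profiles $\rho_o,\rho_f$, and that (\ref{jensen}) stays bounded along a subsequence. Fix $\kappa'>\kappa$. For large $N$ we have $\Theta_{\kappa_N}(k^N,j^N)\ge\Theta_{\kappa'}(1,j^N)$, so $j^N$ is uniformly integrable. Along a further subsequence, $(\rho^N,j^N,k^N)$ converges weakly in $L^1$ to some $(\rho,j,k)$.

Apply (\ref{master}) to the functions $N^{-1}\sum_xg(t/T_N,x/N)\eta_x$ with $g$ smooth. In the limit this shows that $(\rho,j)$ is a path from $\rho_o$ to $\rho_f$. The integral of $\Theta_{\kappa'}$ is weakly lower semicontinuous. Letting $\kappa'\downarrow\kappa$ by monotone convergence, and then using Lemma~\ref{le:pauli}, we get
\begin{equation}\label{lower}
\liminf\frac{T_N}{N^3}\,\cS_N\ \ge\ \int_Q\Theta_\kappa(k,j)\ \ge\ \int_Q\Theta_\kappa(\chi(\rho),j)\ \ge\ \cA_\kappa .
\end{equation}
This is one half of Theorem~\ref{th:value}. The first two inequalities also hold for the contribution of any measurable subset of $Q$.

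\section{Optimal control of the probability amplitude}
\label{sec:upper}

To saturate (\ref{lower}) we need a state that remains a local Fermi sea while its density changes. We obtain it from the amplitude equation of \cite{MMP}, with a Hamiltonian whose matrix elements depend only on the bond and on time.

\begin{proposition}\label{pr:free}
Assume (\ref{scaling}), and let $(\rho,j)$ be a regular path of mean density $\bar\rho$. There are protocols on $[0,T_N]$ whose law at time $sT_N$ has profile $\rho(s)$ for every $s$, and for which $\limsup T_NN^{-3}\cS_N\le\cI_\kappa(\rho,j)$.
\end{proposition}

\begin{proof}
\emph{The protocol.} Put $v=j/\chi(\rho)$ and $v_x=v(s,x/N)$. Let a real unit vector $\Phi$ on $\mathbb{S}$ evolve according to
\begin{equation}\label{ampl}
\partial_s\Phi=\mathsf{H}\Phi,\qquad
\mathsf{H}=\frac N2\sum_xv_x\sum_{\eta\in B_x}\big(|\eta^x\rangle\langle\eta|-|\eta\rangle\langle\eta^x|\big)=-\mathsf{H}^{\top}.
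\end{equation}
Then $m=\Phi^2$ and $J_x(\eta)=\kappa_Nv_x\Phi(\eta)\Phi(\eta^x)$ satisfy (\ref{master}). The entries of $\Phi$ may change sign. This does no harm, because $\phi=|\Phi|$ and $\Theta$ is even in its second argument. We obtain exactly
\[
\frac{T_N}{N^3}\,\cS_N=\int_Qk^N\,\Theta_{\kappa_N}(1,v_x).
\]
If the laws have the profiles $\rho(s)$, Lemma~\ref{le:pauli} bounds the upper limit of this integral by $\int_Q\chi(\rho)\Theta_\kappa(1,v)=\cI_\kappa(\rho,j)$. It remains to choose $\Phi$ at $s=0$ so that they do.

\emph{Reduction to one particle.} Identify the configuration with particles at $0\le x_1<\dots<x_n<N$ with $e_{x_1}\wedge\dots\wedge e_{x_n}$. Let $Ue_x=e_{x+1}$ for $x<N-1$, let $Ue_{N-1}=(-1)^{n-1}e_0$, and let $V=\mathrm{diag}(v_x)$. The sign compensates the reordering of the wedge product. Therefore $\mathsf{H}$ is the second quantization of
\[
h=\tfrac N2\,(UV-VU^{-1}).
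\]
If $\Phi$ is initially the wedge product of $n$ real orthonormal vectors, it remains so. The projection $P_s$ onto their span obeys $\partial_sP=[h,P]$. For $G=\mathrm{diag}(g(x/N))$, the variable $N^{-1}\sum_xg(x/N)\eta_x$ has mean $N^{-1}\Tr PG$ and variance $N^{-2}\Tr PG(1-P)G=O(1/N)$. It thus suffices to find the limit of the mean.

For a smooth function $a(u,p)=\sum_ra_r(u)e^{ipr}$ on $\T\times(\mathbb{R}/2\pi\mathbb{Z})$ put
\[
\Op(a)=\sum_r\mathrm{diag}\big(a_r(x/N)\big)\,U^r,\qquad W_s^N(a)=N^{-1}\Tr P_s\Op(a).
\]
Let $D_s=\{(u,p):|p|<\pi\rho(s,u)\}$.

\emph{The initial state.} Cut $\{0,\dots,N-1\}$ into intervals of lengths $\ell\asymp\sqrt N$. Distribute the $n$ particles among them so that the filling $n'/\ell$ of each interval differs from the local value of $\rho(0,\cdot)$ by $o(1)$, uniformly. In each interval occupy the lowest $n'$ sine modes. In coordinates $1\le x,y\le\ell$ this gives
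\[
P_0(x,y)=\frac1{\ell+1}\sum_{q=1}^{n'}\Big[\cos\frac{\pi q(x-y)}{\ell+1}-\cos\frac{\pi q(x+y)}{\ell+1}\Big].
\]
For fixed $x-y$, the first term is a Riemann sum for $\Gamma_{\rho(0,u)}(x-y)$. The second is of the order of the inverse distance to the ends of the interval. Hence
\begin{equation}\label{init}
W_0^N(a)\to\int_{D_0}a\,\frac{du\,dp}{2\pi}.
\end{equation}

\emph{The evolution.} Conjugation by $U^r$ shifts the argument of a diagonal matrix by $-r/N$. With primes denoting $\partial_u$, Taylor's formula gives
\[
[GU^r,h]=\tfrac12VG'\,(U^{r+1}+U^{r-1})-\tfrac r2\,GV'\,(U^{r+1}-U^{r-1})+O\big((1+r^2)\|g\|_{C^2}/N\big)
\]
in operator norm. We sum over $r$ and find, for smooth $a(s,u,p)$,
\begin{equation}\label{liouville}
\frac{d}{ds}W_s^N(a)=W_s^N\big(\partial_sa+v\cos p\;\partial_ua-v'\sin p\;\partial_pa\big)+O(1/N).
\end{equation}

The flow $\dot u=v\cos p$, $\dot p=-v'\sin p$ is smooth and preserves area. On the curve $p=\pi\rho(s,u)$ it satisfies
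\[
\frac{d}{ds}\big(\pi\rho(s,u)-p\big)=\pi\big[\partial_s\rho+\partial_u(v\chi(\rho))\big]=0 .
\]
So this curve is carried by the flow, as are its mirror image and the line $p=0$. The flow therefore maps $D_0$ onto $D_s$.

Given $s_1$ and a smooth $g(u)$, let $a$ be constant along the flow with $a(s_1,u,p)=g(u)$. By (\ref{init}) and (\ref{liouville}),
\[
W^N_{s_1}(g)\to\int_{D_0}a(0,\cdot)\,\frac{du\,dp}{2\pi}=\int_{D_{s_1}}g\,\frac{du\,dp}{2\pi}=\int_\T g\,\rho(s_1,\cdot)\,du.\qedhere
\]
\end{proof}

The assigned end states are in general not Fermi seas. The next lemma, proved in appendix~\ref{ap:sort}, shows that changing the microscopic state at a fixed profile costs nothing on our scale.

\begin{lemma}\label{le:sort}
If $m^N,\tilde m^N$ have profiles $\rho,\tilde\rho$, then for any horizons $\tau_N>0$
\[
\limsup\frac{\tau_N}{N^3}\,\cS_\star(m^N,\tilde m^N;\tau_N)\le4\pi\|\rho-\tilde\rho\|_{L^1}.
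\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Take a regular path from Lemma~\ref{le:macro} and $\delta\in(0,\frac12)$. Run the protocol of Proposition~\ref{pr:free} over a time $(1-2\delta)T_N$. Join its ends to $m_o^N$ and $m_f^N$ by Lemma~\ref{le:sort}, in a time $\delta T_N$ each. Since $\cI_\kappa$ is non-increasing in $\kappa$,
\[
\limsup\frac{T_N}{N^3}\,\cS_\star\le\frac{\cI_\kappa(\rho,j)}{1-2\delta}+\frac{4\pi}{\delta}\big(\|\rho(0)-\rho_o\|_{L^1}+\|\rho(1)-\rho_f\|_{L^1}\big).
\]
Pass to the limit along the paths of Lemma~\ref{le:macro}, and then let $\delta\downarrow0$. The result matches (\ref{lower}).
\end{proof}

\section{Local structure of optimal protocols}
\label{sec:local}

\begin{proof}[Proof of Theorem~\ref{th:sine}]
(i) For any weak limit point $(\rho,j,k)$, all the inequalities in (\ref{lower}) are equalities. By uniqueness, $(\rho,j)=(\rho_\star,j_\star)$. By strict monotonicity of $\Theta_\kappa$ in its first argument, $k=\chi(\rho_\star)$ almost everywhere on $\{j_\star\ne0\}$. Lemma~\ref{le:pauli} now shows that $\omega^N\to\omega_{\rho_\star}$ in measure on this set. The diagonal of a reduced density matrix of $\phi_t$ is the corresponding marginal of $m_t$, so (i) follows.

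(ii) Suppose that forces of range $R\ge1$ attain $\cA_\kappa$ along a subsequence. The conclusions just obtained apply to it. We show that a definite amount is lost in (\ref{jensen}).

For $F_0\in\mathbb{R}$, let $\Lambda$ be the linear form tangent to $\Theta$ along the ray $j=2k\sinh(F_0/2)$. If $F_0$ stays in a bounded set, there is $c>0$ such that for all real $F$
\[
(\Theta-\Lambda)\big(1,2\sinh\tfrac F2\big)\ \ge\ 4c\,\sinh^2\frac{F-F_0}{4}.
\]
For bounded $F$ this follows from the positive second derivative of $\Theta(1,\cdot)$, and for large $|F|$ from superlinearity. Multiplying by $\phi(\eta)\phi(\eta^x)$ and using (\ref{flux}), we get
\begin{equation}\label{gap}
(\Theta-\Lambda)\big(\phi(\eta)\phi(\eta^x),J_x(\eta)\big)\ \ge\ c\,\big[\gamma\,\phi(\eta)-\gamma^{-1}\phi(\eta^x)\big]^2,\qquad
\gamma=e^{(\A_x(\eta)-F_0)/4}.
\end{equation}
If exactly one of the amplitudes vanishes, the left side is infinite. If both vanish, both sides are zero.

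Fix a pattern $\alpha$ on the window $x+[-R,R]$ with a particle at $x$ and a hole at $x+1$. Let $\alpha'$ be the pattern after the jump. Since the range is $R$, the number $\gamma$ is the same for all $\eta$ that agree with $\alpha$. The sum of the squares in (\ref{gap}) over these $\eta$ therefore equals $\langle\xi,M^N\xi\rangle$. Here $M^N$ is the reduced density matrix of $\phi$ on the window, and $\xi=\gamma|\alpha\rangle-\gamma^{-1}|\alpha'\rangle$ has $|\xi|^2\ge2$. The remaining $\eta\in B_x$ contribute non-negative terms. Thus
\begin{equation}\label{gap2}
\sigma_x\ \ge\ \Lambda(k^N,\kappa_Nj^N)+2c\,\lambda_{\min}(M^N).
\end{equation}

Since $\rho_o\ne\rho_f$ and $\cA_\kappa<\infty$, the set $Z=\{0<|j_\star|\le C\chi(\rho_\star)\}$ has positive measure for some $C$. On $Z$ we use (\ref{gap2}) with $2\sinh(F_0/2)=\kappa_Nj_\star/\chi(\rho_\star)$. The linear form $\kappa_N^{-2}\Lambda(\cdot,\kappa_N\,\cdot)$ is tangent to $\Theta_{\kappa_N}$ at $(\chi(\rho_\star),j_\star)$, and its coefficients converge uniformly on $Z$. By weak convergence, the integral of its value at $(k^N,j^N)$ tends to $\int_Z\Theta_\kappa(\chi(\rho_\star),j_\star)$. Outside $Z$ we use the local form of (\ref{lower}). Together these give
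\[
\cA_\kappa\ \ge\ \cA_\kappa+2c\,\liminf\frac{1}{\kappa_N^{2}}\int_Z\lambda_{\min}(M^N).
\]
On $Z$ we have $0<\rho_\star<1$, and $M^N$ converges in measure to a local density matrix of $\omega_{\rho_\star}$. By (\ref{faithful}) and the boundedness of $\kappa_N$, the last term is positive. This is a contradiction.
\end{proof}

\section{Control by a pair potential}
\label{sec:pair}

\subsection{An identity for the jump rates}

Under (\ref{pair}), a particle at $x$ jumps to $x\pm1$ at rate $e^{\pm b/2}\nu_\pm(x)$, with $b$ evaluated on the bond crossed and
\[
\nu_\pm(x)=\eta_x\prod_{y\ne x:\ \eta_y=1}\frac{\sin(\pi(x\pm1-y)/N)}{\sin(\pi(x-y)/N)}\ \ge0 .
\]
The product vanishes when the target site is occupied. For complex $z$ we have
\begin{equation}\label{pf}
\prod_{y:\ \eta_y=1}\frac{\sin\pi(z-\frac yN\pm\frac1N)}{\sin\pi(z-\frac yN)}
=\cos\frac{\pi n}{N}\pm\sin\frac\pi N\sum_x\nu_\pm(x)\cot\pi\Big(z-\frac xN\Big).
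\end{equation}
Indeed, both sides are periodic, have the same simple poles and residues, and are bounded as $\mathrm{Im}\,z\to\pm\infty$. They therefore differ by a constant. On either side the mean of the limits at $\pm i\infty$ is $\cos(\pi n/N)$, so the constant is zero. Letting $\mathrm{Im}\,z\to+\infty$ yields the sum rule
\begin{equation}\label{sum}
\sum_x\nu_\pm(x)=\frac{\sin(\pi n/N)}{\sin(\pi/N)}=:N\chi_N\qquad\text{for every }\eta\in\mathbb{S}.
\end{equation}

Let $\mathcal{P}_\varepsilon(u)=-\mathrm{Im}\cot\pi(u+i\varepsilon)$ be the Poisson kernel of $\T$. We write $g_\varepsilon=\mathcal{P}_\varepsilon*g$, and we denote the smoothed empirical density by
\[
r(u)=\frac1N\sum_x\mathcal{P}_\varepsilon\Big(u-\frac xN\Big)\eta_x .
\]
At $z=u+i\varepsilon$, each factor on the left of (\ref{pf}) equals $1\pm\frac\pi N\cot\pi(z-\frac yN)+O_\varepsilon(N^{-2})$. The product is therefore $\exp[\pm(\cH r-i\pi r)(u)]+O_\varepsilon(1/N)$. Taking imaginary parts, we find
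\begin{equation}\label{closure}
\frac1N\sum_x\mathcal{P}_\varepsilon\Big(u-\frac xN\Big)\nu_\pm(x)=\chi(r(u))\,e^{\pm\cH r(u)}+O_\varepsilon(1/N),
\end{equation}
uniformly in $u$ and $\eta$. The rates thus close on the density for every configuration, and no local ergodicity is needed.

\subsection{Proof of Theorem~\ref{th:pair}}

Fix a small $\varepsilon>0$. Below, constants $C$ do not depend on $\varepsilon$ or $N$. The symbol $o(1)$ denotes terms that tend to zero in probability, uniformly on $Q$, as $N\to\infty$ at fixed $\varepsilon$. We evaluate $r$ and $\nu_\pm$ on the random configuration at time $sT_N$ and put
\[
q(s,u)=\frac1N\sum_x\mathcal{P}_\varepsilon\Big(u-\frac xN\Big)\Big[e^{b(s,x/N)/2}\nu_+(x)-e^{-b(s,x/N)/2}\nu_-(x)\Big],
\]
\[
w(s,u)=\int_0^s\Big(j_\varepsilon-\frac q\kappa\Big)(s',u)\,ds'.
\]

\emph{The density.} By (\ref{sum}) the total jump rate is $O(N)$, and $T_N=O(N)$. Each jump changes $r$ by $O_\varepsilon(N^{-2})$ in the Sobolev space $H^2(\T)$. By Dynkin's formula, $r(s)-r(0)$ is the sum of $-\kappa_N^{-1}\int_0^s\partial_uq$, an error $O_\varepsilon(1/N)$, and a martingale of mean square $O_\varepsilon(N^{-2})$. Doob's inequality and the assumption on the initial profile give
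\begin{equation}\label{dynkin}
r-\rho_\varepsilon=\partial_uw+o(1)\qquad\text{in }H^2(\T).
\end{equation}

\emph{A maximum principle.} Let $u$ be a maximum point of $w(s,\cdot)$. There $\partial_uw=0$ and
\[
\cH\partial_uw(u)=\pi^2\int_\T\frac{w(u)-w(u')}{\sin^2\pi(u-u')}\,du'\ \ge0 .
\]
By (\ref{dynkin}), at this point $r=\rho_\varepsilon+o(1)$ and $\cH r\ge\cH\rho_\varepsilon-o(1)$.

For $|u'|\le\frac12$ we have $\mathcal{P}_\varepsilon(u')\le C\varepsilon/u'^2$, and hence $|u'|\,\mathcal{P}_\varepsilon(u')\le\sqrt\varepsilon\,(\mathcal{P}_\varepsilon(u')+C)$. This allows us to replace $b(s,x/N)$ by $b(s,u)$ in the definition of $q$. With (\ref{sum}) and (\ref{closure}) we obtain
\[
q\ \ge\ \big(e^{b/2}-C\sqrt\varepsilon\big)\chi(r)\,e^{\cH r}-\big(e^{-b/2}+C\sqrt\varepsilon\big)\chi(r)\,e^{-\cH r}-C\sqrt\varepsilon-o(1).
\]
With probability tending to one, $\chi(r)>0$ at all the maximum points. For small $\varepsilon$ the right side is then increasing in $\cH r$. Moreover $\rho_\varepsilon$, $\cH\rho_\varepsilon$ and $j_\varepsilon$ differ from $\rho$, $\cH\rho$ and $j$ by $O(\varepsilon)$. By the definition of $b$,
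\[
q\ \ge\ 2\chi(\rho)\sinh\Big(\frac b2+\cH\rho\Big)-C\sqrt\varepsilon-o(1)=\kappa j-C\sqrt\varepsilon-o(1).
\]
So $\partial_sw\le C\sqrt\varepsilon+o(1)$ at every maximum point. The opposite inequality $\partial_sw\ge-C\sqrt\varepsilon-o(1)$ holds at every minimum point, by the same argument. The function $w$ is continuous, is $C^1$ in $s$ between jumps, and vanishes at $s=0$. Therefore
\begin{equation}\label{wsmall}
\sup_Q|w|\le C\sqrt\varepsilon+o(1).
\end{equation}
We test (\ref{dynkin}) against a smooth function, and let first $N\to\infty$ and then $\varepsilon\downarrow0$. This shows that the law at time $sT_N$ has profile $\rho(s)$.

\emph{The heat.} By (\ref{heat}) and (\ref{pair}), $\beta\mathcal{Q}$ is the mean increment of $2\ln\Delta$ plus the mean work $\mathcal{W}$ of the field $b$. Because each site holds at most one particle, the pairs closer than $\delta N$ contribute $O(\delta|\ln\delta|)$ to $N^{-2}\ln\Delta$, uniformly in $\eta$. Hence the mean of $2N^{-2}\ln\Delta$ at time $sT_N$ tends to
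\[
\mathcal{U}(s)=\iint\ln|\sin\pi(u-u')|\,\rho(s,u)\rho(s,u')\,du\,du',\qquad
\frac{d\,\mathcal{U}}{ds}=2\int_\T j\,\cH\rho\,du .
\]
In $\mathcal{W}$ we replace the work $b$ done per jump by $b_\varepsilon$. By (\ref{sum}) this changes $N^{-2}\mathcal{W}$ by $O(\varepsilon)$. Up to this error and terms vanishing with $N$, we have
\[
\frac{\mathcal{W}}{N^{2}}=\mathrm{E}\int_Q\frac{b\,q}{\kappa}=\int_Qb\,j_\varepsilon-\mathrm{E}\int_Qb\,\partial_sw .
\]
Integrate the last term by parts in $s$. At fixed $\varepsilon$ the function $w$ is bounded by a constant, so (\ref{wsmall}) also holds in the mean. Thus $N^{-2}\mathcal{W}\to\int_Qbj$, and
\[
\frac{\beta\mathcal{Q}}{N^2}\to\int_Q(b+2\cH\rho)\,j=\kappa\,\cI_\kappa(\rho,j).
\]
The Gibbs--Shannon entropy is at most $N\ln2$, so $N^{-2}\cS_N$ has the same limit. Since $T_NN^{-3}=\kappa_N^{-1}N^{-2}$, the theorem follows. \qed

\section{Examples}
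\label{sec:examples}

\subsection{A steady current on a finite ring}

For steady states the pair potential is optimal at every size.

\begin{proposition}
Among the stationary states of the rates (\ref{rates}) that carry a mean current $j\neq0$ through each bond, the least entropy production rate is $N\,\Theta(\chi_N,j)$. It is attained only by the forces (\ref{pair}) with the constant field $b=2\arsinh(j/2\chi_N)$.
\end{proposition}

\begin{proof}
By (\ref{sum}), $\Delta$ is a positive eigenvector of the adjacency matrix of the connected graph $\mathbb{S}$, with eigenvalue $2N\chi_N$. The total traffic is half the quadratic form of this matrix at $\phi$. By the Perron--Frobenius theorem it is at most $N\chi_N$, with equality only for $\phi\propto\Delta$. Subadditivity gives $\sum_x\sigma_x\ge\Theta(N\chi_N,Nj)$. Equality requires in addition that $\F$ be the same on all edges, which forces the stated $\A$. Conversely, $\phi\propto\Delta$ with constant $\F$ is stationary, because the two sums in (\ref{sum}) agree.
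\end{proof}

\subsection{Control equations and the dilute limit}

For $\kappa>0$ define $F$ by $\kappa j=2\chi(\rho)\sinh(F/2)$. The stationarity conditions for (\ref{macro}) are
\begin{align}
\kappa\,\partial_s\rho+\partial_u\Big(\frac{2}{\pi}\sin\pi\rho\,\sinh\frac F2\Big)&=0,\label{el1}\\
\kappa\,\partial_s\Big(F+2\tanh\frac F2\Big)+\partial_u\Big(4\cos\pi\rho\,\sinh\frac F2\tanh\frac F2\Big)&=0,\label{el2}
\end{align}
together with $\int_\T(F+2\tanh\frac F2)\,du=0$. The last two conditions say that the derivatives of the integrand of $\cI_\kappa$ with respect to $(\rho,j)$ form a gradient on $Q$. By convexity, a regular solution is therefore the minimizer between its end profiles.

The combinations of $F$ in (\ref{el2}) are those found in \cite{MMP} for a single jump process. The many-body problem enters only through the factors $\sin\pi\rho$ and $\cos\pi\rho$. For $\kappa=0$ the equations become
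\[
\partial_s\rho+\partial_u(\chi(\rho)v)=0,\qquad \partial_sv+\tfrac12\partial_u(v^2\cos\pi\rho)=0 .
\]
At low density they reduce to the continuity and Burgers equations of \cite{AMM}.

Let $\cA_\kappa^{\rm le}$ be defined by (\ref{macro}) with the local-equilibrium mobility $\rho(1-\rho)$ in place of $\chi$. On $(0,1)$ we have $\rho(1-\rho)<\chi(\rho)\le\frac4\pi\rho(1-\rho)$. Also $\Theta_\kappa(\lambda k,j)\ge\Theta_\kappa(k,j)/\lambda$ for $\lambda\ge1$. The infimum $\cA_\kappa^{\rm le}$ is finite and attained, by the argument of appendix~\ref{ap:macro}. Hence, whenever $\rho_o\neq\rho_f$,
\[
\frac\pi4\,\cA_\kappa^{\rm le}\ \le\ \cA_\kappa\ <\ \cA_\kappa^{\rm le}.
\]
Correlations always lower the cost, and they save at most the fraction $1-\pi/4$ of it.

\subsection{Layered profiles in higher dimension}

Consider exclusion with unit reduced traffic on $\mathbb{Z}_N^d$, and end profiles that depend only on the first coordinate. Discard the contribution of the transverse bonds to $\cS_N$, and average $\rho^N$, $j^N$, $k^N$ and $\omega^N$ over the lattice lines parallel to the first axis. The argument of \S~\ref{sec:lower} applies to these averages without change. It gives $\liminf T_NN^{-d-2}\cS_N\ge\cA_\kappa$. Independent asymptotically optimal protocols on the lines join the two profiles and attain this bound.

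\section{Conclusions}

For the exclusion process on a large ring, the heat minimization problem of \cite{MMP} has a closed solution, although the state space is exponentially large. The resulting refinement of the second law is sharp for all horizons from the ballistic one onward. It is not the bound suggested by local equilibrium. An optimal controller keeps the amplitude in a local Fermi sea, and the Pauli principle limits what can be gained. In contrast with the model of \cite{RAP}, collective control changes the constant in the minimal dissipation but not its scaling with the size.

Two restrictions should be kept in mind. We proved the optimality of the pair potential for ballistic horizons and for steady states. On longer horizons, our optimal protocol is the many-body one of \S~\ref{sec:upper}. Moreover, the free-fermion structure is special to constant reduced traffic and to transport along one axis. For general profiles in higher dimension, the traffic is the hopping energy of a genuinely interacting Bose gas, and we have not determined the minimum.

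\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{le:macro}}
\label{ap:macro}

The integrand $L(\rho,j)=\Theta_\kappa(\chi(\rho),j)$ is convex and lower semicontinuous, since $\chi$ is concave and $\Theta_\kappa$ is non-increasing in its first argument.

\emph{Existence.} For $s\le\frac12$ take $\rho=(1-\theta)\rho_o+\theta\bar\rho$ with $\theta=4s^2$, and $j=\dot\theta\int_0^u(\rho_o-\bar\rho)$. Then $L\le\dot\theta^2/(\theta\chi(\bar\rho))$, which is bounded. A similar path joins $\bar\rho$ to $\rho_f$, so $\cA_\kappa<\infty$. The currents of a minimizing sequence are uniformly integrable. Weak lower semicontinuity then gives a minimizer.

\emph{Uniqueness.} For two minimizers, $L$ at their midpoint equals the mean of the two values almost everywhere. Where the midpoint current vanishes, both values are zero and both currents vanish. Elsewhere, strict concavity of $\chi$ and strict monotonicity of $\Theta_\kappa$ force equal densities. Strict convexity in $j$ then forces equal currents. So the currents agree almost everywhere, and the continuity equation shows that the densities agree too.

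\emph{Approximation.} Compress the minimizer to the time interval $[\delta,1-\delta]$, and extend it to all times with zero current. This multiplies $\cI_\kappa$ by at most $(1-2\delta)^{-1}$. Mollify in $(s,u)$ on a scale $\delta'<\delta/4$, and take the convex combination with $(\bar\rho,0)$ that gives the latter the weight $\delta'$. By convexity neither step increases $\cI_\kappa$. The result is regular, and its end profiles tend to $\rho_o,\rho_f$ in $L^1$ as $\delta'\downarrow0$.

Suppose now that $\rho_o,\rho_f$ are smooth with values in $(0,1)$. The path just built is at rest on $[0,\delta/2]$. Replace it there by a smooth interpolation from $\rho_o$, and do the same at the other end. The added current is $O(\delta'/\delta)$ and the density stays away from $0$ and $1$. The added cost therefore vanishes as $\delta'\downarrow0$. Finally let $\delta\downarrow0$. \qed

\section{Proof of Lemma~\ref{le:sort}}
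\label{ap:sort}

Consider first two configurations $\eta,\tilde\eta$ with ordered positions $x_i$ and $y_i$ in $\{0,\dots,N-1\}$. The numbers $z_i=\max(x_i,y_i)$ are strictly increasing. We move from $(x_i)$ to $(z_i)$ in $2N$ rounds. Particle $i$ starts in round $n-i+1$ and makes one step to the right per round until it reaches $z_i$. When it begins its $l$-th step, particle $i+1$ is at $\min(x_{i+1}+l,z_{i+1})>x_i+l$. The steps of a given round are therefore allowed and use disjoint bonds.

Give each round the duration $\tau'=\tau_N/4N$. During a round the moving particles are independent. Each has amplitudes $\cos\theta$ and $\sin\theta$ on its old and new site, with $\theta$ growing linearly from $0$ to $\pi/2$. The flux on the corresponding edges is $2\dot\theta\,\phi(\eta)\phi(\eta^x)$. Since $\Theta(k,j)\le j^2/k$, one step costs at most
\[
\int_0^{\tau'}4\dot\theta^2\sin\theta\cos\theta\,dt=\frac{\pi}{\tau'}.
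\]
We pass from $(z_i)$ to $(y_i)$ by reversing in time the same construction for $(y_i)$. Reversal does not change the cost. The total is at most
\[
\frac{4\pi N}{\tau_N}\sum_i|x_i-y_i|=\frac{4\pi N}{\tau_N}\sum_{x=0}^{N-1}\Big|\sum_{y=0}^x(\eta_y-\tilde\eta_y)\Big| .
\]

Now average these protocols over independent $\eta\sim m^N$ and $\tilde\eta\sim\tilde m^N$. The average is a protocol from $m^N$ to $\tilde m^N$, and by convexity its cost is at most the mean cost. The mean of the last sum, divided by $N^2$, tends to $\int_0^1|\int_0^u(\rho-\tilde\rho)|\,du\le\|\rho-\tilde\rho\|_{L^1}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{AGMMM} E.~Aurell, K.~Gaw\c{e}dzki, C.~Mej\'ia-Monasterio, R.~Mohayaee, P.~Muratore-Ginanneschi, Refined second law of thermodynamics for fast random processes, J. Stat. Phys. \textbf{147}, 487 (2012).
\bibitem{AMM} E.~Aurell, C.~Mej\'ia-Monasterio, P.~Muratore-Ginanneschi, Optimal protocols and optimal transport in stochastic thermodynamics, Phys. Rev. Lett. \textbf{106}, 250601 (2011).
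\bibitem{MFT} L.~Bertini, A.~De~Sole, D.~Gabrielli, G.~Jona-Lasinio, C.~Landim, Macroscopic fluctuation theory, Rev. Mod. Phys. \textbf{87}, 593 (2015).
\bibitem{BDLL} C.~Bertucci, M.~Debbah, J.-M.~Lasry, P.-L.~Lions, A spectral dominance approach to large random matrices, J. Math. Pures Appl. \textbf{164}, 27 (2022).
\bibitem{BrRo} O.~Bratteli, D.~W.~Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics 2}, 2nd ed., Springer (1997).
\bibitem{De} A.~Dechant, Minimum entropy production, detailed balance and Wasserstein distance for continuous-time Markov processes, J. Phys. A \textbf{55}, 094001 (2022).
\bibitem{DeMe} A.~Dechant, J.~van der Meer, Renormalized entropy production for optimal transport in jump processes: make conservative forces optimal again, arXiv:2605.00656.
\bibitem{FaSi} M.~Fathi, M.~Simon, The gradient flow approach to hydrodynamic limits for the simple exclusion process, arXiv:1507.06489.
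\bibitem{GMMP} P.~G\'erard, P.~A.~Markowich, N.~J.~Mauser, F.~Poupaud, Homogenization limits and Wigner transforms, Comm. Pure Appl. Math. \textbf{50}, 323 (1997).
\bibitem{GoHu} V.~Gorin, J.~Huang, Dynamical loop equation, Ann. Probab. \textbf{52} (2024).
\bibitem{Ke} S.~V.~Kerov, Transition probabilities for continual Young diagrams and the Markov moment problem, Funct. Anal. Appl. \textbf{27}, 104 (1993).
\bibitem{LSM} E.~Lieb, T.~Schultz, D.~Mattis, Two soluble models of an antiferromagnetic chain, Ann. Phys. \textbf{16}, 407 (1961).
\bibitem{MMP} P.~Muratore-Ginanneschi, C.~Mej\'ia-Monasterio, L.~Peliti, Heat release by controlled continuous-time Markov jump processes, J. Stat. Phys. \textbf{150}, 181 (2013); arXiv:1203.4062.
\bibitem{PSS} V.~Popkov, G.~M.~Sch\"utz, D.~Simon, ASEP on a ring conditioned on enhanced flux, J. Stat. Mech. P10007 (2010); arXiv:1007.4892.
\bibitem{ReSe} B.~Remlein, U.~Seifert, Optimality of nonconservative driving for finite-time processes with discrete states, Phys. Rev. E \textbf{103}, L050105 (2021).
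\bibitem{RAP} A.~Rolandi, P.~Abiuso, M.~Perarnau-Llobet, Collective advantages in finite-time thermodynamics, Phys. Rev. Lett. \textbf{131}, 210401 (2023); arXiv:2306.16534.
\bibitem{ScSe} T.~Schmiedl, U.~Seifert, Optimal finite-time processes in stochastic thermodynamics, Phys. Rev. Lett. \textbf{98}, 108301 (2007).
\bibitem{Sp} H.~Spohn, Bosonization, vicinal surfaces, and hydrodynamic fluctuation theory, Phys. Rev. E \textbf{60}, 6411 (1999).
\bibitem{MeDe} J.~van der Meer, A.~Dechant, Near-optimality of conservative driving in discrete systems, arXiv:2602.18321.
\bibitem{VuSa} T.~Van~Vu, K.~Saito, Thermodynamic unification of optimal transport, Phys. Rev. X \textbf{13}, 011013 (2023).
\bibitem{ZDS1} A.~Zahra, J.~Dubail, G.~M.~Sch\"utz, Emergent hydrodynamics in an exclusion process with long-range interactions, preprint (2025).
\bibitem{ZDS2} A.~Zahra, J.~Dubail, G.~M.~Sch\"utz, Exact results for the symmetric Dyson exclusion process, arXiv:2607.28807.
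\end{thebibliography}

\end{document}
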